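# A Short Proof of the Asymptotic Optimality of Sequential GLR Tests in Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that the modified Haybittle–Peto test is asymptotically optimal when experiments are chosen sequentially, the main theorem of Bartroff, Finkelman and Lai (2008). The proof traps the test between two first-passage times that are close to each other, so no expected sample size has to be evaluated. The theorem is false exactly as printed, and we prove a corrected form, with counterexamples that explain the corrections. For mastery tests with finitely many item types, the result holds under every item selection rule.

## 1. Introduction

A computerized mastery test chooses each item in the light of the earlier answers and stops once the examinee can be classified. Its theory must allow both for dependent responses and for a cap on the number of items. Bartroff, Finkelman and Lai (2008), cited below as BFL, proposed using the modified Haybittle–Peto test of Lai and Shih (2004), which is built on generalized likelihood ratio (GLR) statistics. Their main result is that this test has asymptotically minimal expected sample size at every parameter value. This is their Theorem 2. Their Theorem 3 is the version for items that cannot be reused.

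BFL evaluate both the test's expected sample size and the minimal one. They use Lai's (1981) extension of Hoeffding's (1960) lower bound, a law of large numbers for log-likelihood ratios, uniform consistency of the maximum likelihood estimator (MLE), and the asymptotics of the Neyman–Pearson sample size. Their last step is an adaptation of a proof of Lai and Shih, which is not written out. We know of no later proof. The general theory for dependent data, surveyed by Tartakovsky, Bartroff, Fuh and Xing (2025), also starts from a law of large numbers.

Our proof evaluates neither quantity. Consider Lorden's (1976) 2-SPRT, a pair of one-sided sequential probability ratio tests, tuned to the true parameter. With probability tending to one, no competitor stops before its statistic has nearly reached $|\log\alpha|$, where $\alpha$ is the type I error probability. The GLR test has stopped once the statistic is slightly above that level, and the two passage times are close. The first of these facts is the classical change-of-measure argument (Wald, 1947; Lai, 1981), and comparing stopping times in probability goes back to Lai (1981, Theorem 1). The main simplification is a single tail bound on how far the log-likelihood can rise as the parameter moves away from its true value. It controls the thresholds and also replaces consistency of the MLE.

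BFL's statement needs correcting. Their comparison class is so narrow that, for normal data, none of its members can stop early, and the claimed equivalence then fails. We prove the optimality inequality for their class, and the equivalence as soon as the error bounds are relaxed by any factor greater than one. We also make explicit the regularity conditions on the experiments.

Section 2 describes the test and states the results. Section 3 gives the counterexamples, and Section 4 records what is not covered. The proofs are in the Appendix.

## 2. Sequential GLR Tests and Their Application to Mastery Testing

### 2.1 The Modified Haybittle–Peto Test

Let $\theta$ range over an interval $\Theta$. Experiment $j\in J$ yields an observation with density
$$f_{\theta,j}(x)=\exp\{x\tau_j(\theta)-\psi(\tau_j(\theta))\}$$
in a nondegenerate exponential family. Each $\tau_j$ is continuously differentiable and monotone, with values in the interior of the natural parameter space. We assume one of the following, with types or bounds that do not depend on the maximum sample size $N$.

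**(F)** There are finitely many distinct functions $\tau_j$, called types.

**(U)** $\Theta$ is compact, the $\tau_j'$ are uniformly bounded, and all $\tau_j$ take values in one compact subset of the interior of the natural parameter space.

Condition (F) covers finite $J$ and the item classes of BFL's Theorem 3. Condition (U) allows infinitely many types.

A selection rule chooses the $i$th experiment $j_i$ from the observations $X_1,\dots,X_{i-1}$. It may be randomized, may depend on $N$, and may forbid reuse. Let $\ell_n(\theta)=\sum_{i\le n}\log f_{\theta,j_i}(X_i)$, and let $\hat\theta_n$ be the MLE. If the supremum is not attained, $\hat\theta_n$ is an endpoint of $\Theta$ approached by a maximizing sequence, and $\ell_n(\hat\theta_n)$ is the supremum.

The null hypothesis is $H_0:\theta\ge\theta_+$. The *implied alternative* $\theta_1<\theta_+$, written $\theta_-^{(N)}$ by BFL, is the value for which the Neyman–Pearson test of $\theta_+$ against $\theta_1$ with $N$ observations has error probabilities $\alpha$ and $\beta$. Fix $\rho,\varepsilon\in(0,1)$. At a stage $n$ with $\rho N\le n<N$, the modified Haybittle–Peto test stops and rejects $H_0$ if
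$$\hat\theta_n<\theta_+\quad\text{and}\quad \ell_n(\hat\theta_n)-\ell_n(\theta_+)\ge A,\tag{1}$$
and it stops and accepts $H_0$ if
$$\hat\theta_n>\theta_1\quad\text{and}\quad \ell_n(\hat\theta_n)-\ell_n(\theta_1)\ge B.\tag{2}$$
Acceptance takes precedence. If neither ever occurs, the test stops at $N$, with a terminal decision that plays no role here. Let $M$ be its sample size. The thresholds $A,B\ge0$ satisfy
$$P_{\theta_1}\{(2)\text{ holds for some }\rho N\le n<N\}=\varepsilon\beta,\qquad P_{\theta_+}\{M<N,\ H_0\text{ rejected}\}=\varepsilon\alpha.\tag{3}$$
If discreteness prevents equality, take $B$ and then $A$ to satisfy (3) with "$\le$", each within 1 of the smallest possible value. This only adds 1 to the threshold bounds below.

### 2.2 Optimality for Sequentially Generated Experiments

For $\kappa\ge1$, let $\mathcal T_\kappa$ consist of the sample sizes $T\in[\rho N,N]$ of tests that use the given selection rule and have error probabilities at most $\kappa\alpha$ at $\theta_+$ and $\kappa\beta$ at $\theta_1$. BFL's class is $\mathcal T_1$.

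Fix the true value $\theta$. We require that informative experiments keep arriving.

**(I)** There is a set $J_0\subset J$ such that $|\tau_j'|$ is bounded away from zero on a neighborhood of $\theta$, uniformly in $j\in J_0$ and $N$. For some $\nu>0$, the counts $V_n=\#\{i\le n:j_i\in J_0\}$ satisfy $V_{\lfloor tN\rfloor}/N\to\nu t$ in $P_\theta$-probability for each $t\in[0,1]$.

If all experiments are informative in this sense, (I) holds with $J_0=J$ for every selection rule. Otherwise, suppose that the relative frequencies of the experiments, or of their classes, converge in probability to constants $\nu_j$, as BFL's proof requires. Their assumption $\sum_j\nu_j\psi''(\tau_j(\theta))\tau_j'(\theta)^2>0$ then gives (I), with $J_0$ any one experiment or class whose term is positive.

Put $h=|\log\alpha|$. All limits are taken as $N\to\infty$ and $\alpha,\beta\to0$ with $\log\alpha\sim\log\beta$.

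*Theorem 1.* Assume (I), and suppose that $h=O(N)$ and $\log N=o(h)$. Then
$$E_\theta M\sim\inf_{T\in\mathcal T_\kappa}E_\theta T\qquad\text{for every }\kappa>1.\tag{4}$$
In particular, since $\mathcal T_1\subset\mathcal T_\kappa$,
$$E_\theta M\le(1+o(1))\inf_{T\in\mathcal T_1}E_\theta T.\tag{5}$$

Inequality (5) is also the form in which Bartroff and Lai (2008) state the optimality of a related three-stage test.

The two growth conditions hold when $N$ is of order $h$, which in BFL's analysis is the case of a fixed alternative. The first is automatic whenever $\theta_1$ stays in a compact subset of $\Theta$, because the data-processing inequality gives
$$(1-\beta)h-\log2\le E_{\theta_1}[\ell_N(\theta_1)-\ell_N(\theta_+)].\tag{6}$$
Since BFL's statement does not tie $N$ to $\alpha$, we also treat extreme growth rates.

*Theorem 2.* In Theorem 1:

(i) The condition $\log N=o(h)$ may be dropped if $\theta\ne\theta_+$, or if (I) holds with $J_0=J$.

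(ii) The condition $h=O(N)$ may be dropped under (F) if each type has a positive limiting frequency in the sense of (I).

### 2.3 Application: Mastery Tests with Arbitrary Item Selection

In the three-parameter logistic model, item $j$ is answered correctly with probability
$$p_j(\theta)=c_j+\frac{1-c_j}{1+e^{-a_j(\theta-b_j)}},\qquad a_j>0,\quad 0\le c_j<1.$$
Then $\tau_j=\log\{p_j/(1-p_j)\}$ has a positive derivative. With finitely many item types, (I) therefore holds with $J_0=J$. Moreover, every response has probability at least some $p>0$ under $\theta_+$, so $1-\beta\le p^{-N}\alpha$ and $h=O(N)$.

Theorems 1 and 2(i) now give (4) and (5) at every ability level and for every selection rule, including rules with exposure control or content balancing. No frequency condition or growth condition is needed.

## 3. Counterexamples

All observations in this section are normal with mean $\tau_j(\theta)$ and variance 1. The statistics $\Lambda_n(\lambda)$ and $\Lambda_n$ and the passage times $S^\pm$ are defined at the start of the Appendix.

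### 3.1 The Equivalence Fails for $\kappa=1$

Take i.i.d. observations with mean $\theta$, and let $\theta_+=1$, $\theta_1=-1$ and $\alpha=\beta=\Phi(-\sqrt N)$. By the uniqueness part of the Neyman–Pearson lemma, a test in $\mathcal T_1$ almost surely rejects exactly when $X_1+\dots+X_N<0$. Given fewer than $N$ observations, both signs of this sum have positive probability. Hence $T=N$ almost surely for every $T\in\mathcal T_1$. This rigidity is classical; compare Brown, Cohen and Strawderman (1979) and Eisenberg and Ghosh (1980).

At $\theta=1$, however, $\Lambda_n/n\to2$ and $h\sim N/2$. The proof of Theorem 1 gives $E_1M\sim E_1S^+\sim\max(\rho,1/4)N$. Thus "$\sim$" cannot replace the inequality in (5), although BFL's Theorems 1–3 assert that it can.

### 3.2 Monotonicity Cannot Be Omitted

Let $\Theta=[0,6]$, and alternate between $\tau_1=\cos\theta$ and $\tau_2=\sin\theta$. The model is identifiable, and its average Fisher information is constant. Take $\theta_+=\pi$, $\theta_1=0$, $N$ even and $\alpha=\beta=\Phi(-\sqrt{N/2})$, so that $h\sim N/4$.

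At $\theta=7\pi/4$, we have $\Lambda_n(\lambda)/n\to\sin^2((\theta-\lambda)/2)$ almost surely. The limit is below $0.15$ for $\lambda=\theta_1$ and above $0.85$ for $\lambda=\theta_+$. Early rejection has vanishing probability because $\hat\theta_n\to\theta>\theta_+$. By a change of measure, early acceptance has probability at most $e^{N/5}\beta+o(1)\to0$. So $E_\theta M\sim N$.

For every $\kappa>1$, on the other hand, eventually $S^+\in\mathcal T_\kappa$, and $E_\theta S^+\le(\max(\rho,0.3)+o(1))N$. Thus (4) fails.

### 3.3 Convergence of Expected Frequencies Is Not Enough

BFL state their frequency assumption for expected frequencies, but use convergence in probability. The difference matters when some experiments are uninformative.

Let $\tau_1=\theta$, $\tau_2=0$, $\theta_+=1$, $\theta_1=-1$ and $\theta=0$. Then $\Lambda_n=|Y_n|+m_n/2$, where $m_n$ and $Y_n$ are the number and the sum of the observations from experiment 1. Start with experiment 2. If $X_1>0$, use experiment 1 ever after. Otherwise, use experiment 1 at a stage $n+1\in((k-1)!,k!]$ exactly when $\Lambda_n<k^2$. On this second branch it is used at most $2k^2$ times by stage $k!$. Both expected frequencies therefore tend to $1/2$.

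Take $N=k!$ with $k$ large. On the second branch, $\Lambda_n$ is frozen before stage $\rho N$ at its first passage over $k^2$. As a function of $m_n$, it is the larger of two random walks with $N(1/2,1)$ steps. Lorden's (1970) inequality bounds the mean overshoot of a walk with steps $Z$ of positive mean by $E(Z^+)^2/EZ$, here at most $5/2$. Hence $P_0\{X_1\le0,\ \Lambda_N\le k^2+15\}\ge1/3$.

Let $\alpha=\beta=\frac12E_0e^{-\Lambda_N}$, the error probability of the test based on the sign of $Y_N$. It lies between $e^{-k^2-15}/6$ and $e^{-k^2}$, so both growth conditions hold. By (3) and a change of measure,
$$P_0\{M<N,\ \Lambda_M\le k^2+15\}\le2e^{15}\varepsilon.$$
For small $\varepsilon$ it follows that $P_0\{M=N\}\ge1/4$. Yet deciding by the sign of $Y_n$ at $n=\lceil\rho N\rceil$ gives error probabilities at most $\alpha+e^{-(\rho N-1)/2}\sim\alpha$. So (4) fails for every $\kappa>1$.

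## 4. Conclusion

The optimality of the modified Haybittle–Peto test follows from comparing three stopping times on the same sample path. When every experiment is informative, the long-run behavior of the selection rule is irrelevant.

Beyond the corrections explained in Section 3, the literal wording of BFL's theorem includes three cases that we have not settled:

- Infinitely many types without the bounds in (U).
- The point $\theta=\theta_+$ when $\log N\ne o(h)$ and (I) fails for $J_0=J$.
- Unbounded $h/N$ when some type has no positive limiting frequency.

BFL's argument does not treat these either, since it passes limits through sums over $J$ and invokes a lower bound for fixed hypotheses. None of them arises in the setting of Section 2.3.

## Appendix: Proofs of Theorems 1 and 2

We use two standard tools. The first is Wald's change of measure: $P_\theta(D)=E_\lambda[e^{\ell_\sigma(\theta)-\ell_\sigma(\lambda)};D]$ for an event $D$ determined by a stopping time $\sigma\le N$. The second is Ville's inequality: a nonnegative supermartingale starting at 1 reaches $e^x$ with probability at most $e^{-x}$. The letters $c,C$ denote positive constants that do not depend on $N,\alpha,\beta$.

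### Proof of Theorem 1

Choose $w$ such that
$$w=o(h),\qquad 1+|\log(\alpha/\beta)|=o(w).\tag{A1}$$
Since $\log N=o(h)$, we may also arrange that $\log(Nh)=o(w)$. This is used only in (b) below. Define
$$\Lambda_n(\lambda)=\ell_n(\theta)-\ell_n(\lambda),\qquad \Lambda_n=\max\{\Lambda_n(\theta_+),\Lambda_n(\theta_1)\},$$
$$S^\pm=\min\bigl(N,\ \inf\{n\ge\rho N:\Lambda_n\ge h\pm w\}\bigr).$$
The proof rests on three facts.

(a) $\sup_{T\in\mathcal T_\kappa}P_\theta\{T<S^-\}\to0$ for every $\kappa\ge1$.

(b) $P_\theta\{M>S^+\}\to0$.

(c) $(S^+-S^-)/N\to0$ in $P_\theta$-probability.

To deduce the theorem, attach the Neyman–Pearson decision at stage $N$ to both $M$ and $S^+$. By (3), this shows that $M\in\mathcal T_{1+\varepsilon}$. When $S^+<N$, reject if $\Lambda_{S^+}(\theta_+)\ge h+w$ and accept otherwise. By a change of measure, these early decisions add at most $e^{-h-w}=o(\min(\alpha,\beta))$ to each error probability. So for any $\kappa>1$, eventually $S^+\in\mathcal T_\kappa$.

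All sample sizes are at most $N$. By (a) and (b), both $E_\theta M$ and $\inf_{\mathcal T_\kappa}E_\theta T$ therefore lie between $E_\theta S^--o(N)$ and $E_\theta S^++o(N)$. By (c) they differ by $o(N)$. Both are at least $\rho N$, which proves (4).

*Proof of (a).* On $\{T<S^-\}$ we have $\Lambda_T<h-w$. Change measure to $\theta_+$ where the test rejects, and to $\theta_1$ where it accepts. This gives
$$P_\theta\{T<S^-\}\le e^{h-w}\kappa(\alpha+\beta)\to0.\qquad\square$$

For (b), define the largest rise of the log-likelihood away from $\vartheta\in\Theta$:
$$G(\vartheta)=\max_{n\le N}\ \sup\{\ell_n(t)-\ell_n(b):\ t\in\Theta,\ b\text{ between }\vartheta\text{ and }t\}.$$
Here "between" includes the endpoints, so $G(\vartheta)\ge\ell_n(\hat\theta_n)-\ell_n(\vartheta)\ge0$.

*Lemma.* There are constants $C,q$ such that $P_\vartheta\{G(\vartheta)\ge x\}\le C(Nx)^qe^{-x}$ for all $\vartheta\in\Theta$ and $x\ge2$.

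*Proof under (F).* Generate in advance an independent i.i.d. sequence for each of the $K$ types, and let the selection rule read its observations from these sequences. Let $g_{k,m}(u)$ be the log-likelihood of the first $m$ observations of type $k$, as a function of the natural parameter $u$. Put
$$Y_{k,m}=\sup_u g_{k,m}(u)-g_{k,m}(\tau_k(\vartheta)).$$
If $b$ is between $\vartheta$ and $t$, then $\tau_k(b)$ is between $\tau_k(\vartheta)$ and $\tau_k(t)$. The concave function $g_{k,m}$ is at least as large at $\tau_k(b)$ as at one of these two points. Hence $g_{k,m}(\tau_k(t))-g_{k,m}(\tau_k(b))\le Y_{k,m}$, and
$$G(\vartheta)\le\sum_{k=1}^K\max_{1\le m\le N}Y_{k,m}.$$

For each $u$, the event $\{g_{k,m}(u)-g_{k,m}(\tau_k(\vartheta))>y\}$ has probability at most $e^{-y}$ by Markov's inequality. These events are half-lines in the sample sum, so they are nested for $u$ on either side of $\tau_k(\vartheta)$. Thus $P_\vartheta\{Y_{k,m}>y\}\le2e^{-y}$, and $E_\vartheta e^{sY_{k,m}}\le2/(1-s)$ for $0<s<1$. Independence of the types gives
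$$E_\vartheta e^{sG(\vartheta)}\le\{2N/(1-s)\}^K.$$
Apply Markov's inequality with $s=1-1/x$. $\square$

Sharper bounds on sums of this kind are known in the bandit literature (Magureanu, Combes and Proutiere, 2014; Kaufmann and Koolen, 2021).

*Proof under (U).* Let $b$ be between $\vartheta$ and $t$, and put $\Delta=\tau_j(t)-\tau_j(b)$. By monotonicity of $\tau_j$ and convexity of $\psi$,
$$\log E_{\vartheta,j}\frac{f_{t,j}}{f_{b,j}}=[\psi(\tau_j(\vartheta)+\Delta)-\psi(\tau_j(\vartheta))]-[\psi(\tau_j(b)+\Delta)-\psi(\tau_j(b))]\le0.$$
So $e^{\ell_n(t)-\ell_n(b)}$ is a $P_\vartheta$-supermartingale.

Also $|\ell_n'|\le C\sum_{i\le N}(1+|X_i|)$, and the $|X_i|$ have a uniformly bounded conditional exponential moment. Outside an event of probability $e^{-x}$, every $\ell_n$ is therefore Lipschitz with constant $CNx$. Round $b$ and $t$ toward $\vartheta$ on a grid of mesh $1/(CNx)$ through $\vartheta$. This preserves their order and changes $\ell_n(t)-\ell_n(b)$ by at most 2. Now apply Ville's inequality to each of the $O((Nx)^2)$ pairs of grid points. $\square$

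*Proof of (b).* The probabilities in (3) are at most $P_{\theta_1}\{G(\theta_1)\ge B\}$ and $P_{\theta_+}\{G(\theta_+)\ge A\}$. At $x=h+w/3$, the Lemma's bound is $o(\min(\alpha,\beta))$. Hence eventually $A,B\le h+w/2$. The Lemma also gives $P_\theta\{G(\theta)\ge w/2\}\to0$. It remains to check that, for $\rho N\le n<N$,
$$\Lambda_n>\max(A,B)+G(\theta)\quad\Longrightarrow\quad M\le n.\tag{A2}$$

Suppose that $\Lambda_n(\theta_+)$ exceeds this level. Then so does $\ell_n(\hat\theta_n)-\ell_n(\theta_+)$. If $\hat\theta_n<\theta_+$, then (1) holds. If $\hat\theta_n\ge\theta_+$, then $\theta>\theta_+$, since otherwise $\theta_+$ would lie between $\theta$ and $\hat\theta_n$ and this difference would be at most $G(\theta)$. Thus $\theta_+$ lies between $\theta$ and $\theta_1$. It follows that $\ell_n(\theta_1)\le\ell_n(\theta_+)+G(\theta)$, and (2) holds. The case of $\Lambda_n(\theta_1)$ is the mirror image. $\square$

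*Proof of (c).* For $\lambda\in\Theta$ put $d=\min(|\lambda-\theta|,1)$. For $0<s<1$,
$$-\log E_{\theta,j}(f_{\lambda,j}/f_{\theta,j})^s=s\psi(u)+(1-s)\psi(u_0)-\psi(su+(1-s)u_0),$$
where $u=\tau_j(\lambda)$ and $u_0=\tau_j(\theta)$. The right side is nonnegative, increases as $u$ moves away from $u_0$, and is at least a constant times $(u-u_0)^2$ near $u_0$. For $j\in J_0$, monotonicity and (I) give $|u-u_0|\ge cd$. Hence, for some $c_s>0$,
$$Z_n=\exp\{-s\Lambda_n(\lambda)+c_sd^2V_n\}\quad\text{is a }P_\theta\text{-supermartingale}.\tag{A3}$$

Fix $\eta\in(0,1)$, and let $m=\lceil\eta N\rceil$ and $\sigma=S^-$. If $S^+>\sigma+m$, then for $\lambda=\theta_+$ or $\lambda=\theta_1$,
$$\sigma+m<N,\qquad \Lambda_\sigma(\lambda)\ge h-w,\qquad \Lambda_{\sigma+m}(\lambda)<h+w.\tag{A4}$$
We show that (A4) has vanishing probability, in two cases.

First suppose that $Nd^2\le\sqrt{hw}$. Then $d\to0$, because $h=O(N)$. Each observation therefore carries Kullback–Leibler information at most $Cd^2$, and $E_\theta\Lambda_\sigma(\lambda)\le CNd^2=o(h)$. The negative part of $\Lambda_\sigma(\lambda)$ has mean at most $E_\theta e^{-\Lambda_\sigma(\lambda)}=1$. Markov's inequality gives $P_\theta\{\Lambda_\sigma(\lambda)\ge h-w\}\to0$.

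Now suppose that $Nd^2>\sqrt{hw}$. Since $V_n$ is nondecreasing, the convergence in (I) is uniform in $t$. Outside an event of vanishing probability, every block of $m$ stages thus contains at least $\nu\eta N/2$ experiments from $J_0$. With $s=1/2$, (A4) then implies
$$Z_{\min(\sigma+m,N)}/Z_\sigma\ge\exp\{-w+c\nu\eta\sqrt{hw}\}\to\infty.$$
The left side has mean at most 1, so Markov's inequality completes the proof of (c) and of Theorem 1. $\square$

### Proof of Theorem 2

By passing to subsequences and using Theorem 1, we may assume that $h=O(\log N)$ in (i) and that $N=o(h)$ in (ii).

*Part (i).* Only (b) needs a new proof, for some $w$ satisfying (A1).

Suppose first that $\theta\ne\theta_+$. The Lemma gives $\max(A,B)+G(\theta)=O_P(\log N)$. By (A3) and (I), $\Lambda_{\lceil\rho N\rceil}(\theta_+)\ge cN$ with probability tending to one. Then (A2) gives $M=\lceil\rho N\rceil\le S^+$ with probability tending to one.

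Now let $\theta=\theta_+$ and $J_0=J$, and put $d=\min(\theta_+-\theta_1,1)$. By (A3) with $s=1/2$, the test that rejects when $\ell_N(\theta_1)\ge\ell_N(\theta_+)$ has both error probabilities at most $e^{-cNd^2}$. The Neyman–Pearson lemma gives $\min(\alpha,\beta)\le e^{-cNd^2}$, so $d\to0$. By (6), $Nd^2\to\infty$.

We use fractional moments of the likelihood ratio, in the manner of Ibragimov and Has'minskii (1981). Let $U$ be a small compact interval that is a neighborhood of $\theta_+$ in $\Theta$. Take $\vartheta\in\{\theta_+,\theta_1\}$ and a stopping time $\sigma\in[\rho N,N]$, and put $R(\lambda)=e^{\ell_\sigma(\lambda)-\ell_\sigma(\vartheta)}$. Constants may now depend on $s$. The proof of (A3) applies uniformly to $\vartheta$ near $\theta_+$, so for $0<s<1$ and $\lambda\in U$,
$$E_\vartheta R(\lambda)^s\le e^{-cN(\lambda-\vartheta)^2}.\tag{A5}$$
The score is a martingale, so $E_\vartheta[R(\lambda)\ell_\sigma'(\lambda)^2]=E_\lambda\ell_\sigma'(\lambda)^2\le CN$. For $1/2<s<1$, the Cauchy–Schwarz inequality gives
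$$E_\vartheta|(R^s)'(\lambda)|\le\{CN\,E_\vartheta R(\lambda)^{2s-1}\}^{1/2}\le C\sqrt N\,e^{-cN(\lambda-\vartheta)^2}.$$
Integrating outward from $\vartheta\pm r$, for any $r\ge0$, shows that the supremum of $R^s$ over $\{\lambda\in U:|\lambda-\vartheta|\ge r\}$ has mean at most $Ce^{-cNr^2}$.

If $\hat\theta_\sigma\notin U$, then $\log R(b)\ge-G(\vartheta)$ at an endpoint $b$ of $U$ bounded away from $\vartheta$. This requires $G(\vartheta)\ge\gamma N$ or $R(b)\ge e^{-\gamma N}$. For small fixed $\gamma>0$, both events have probability $O(e^{-cN})$, by the Lemma and (A5). Consequently
$$P_\vartheta\{\ell_\sigma(\hat\theta_\sigma)-\ell_\sigma(\vartheta)\ge x,\ |\hat\theta_\sigma-\vartheta|\ge r\}\le Ce^{-sx-cNr^2}+Ce^{-cN}.\tag{A6}$$

Apply (A6) with $\vartheta=\theta_1$, $x=B$, $r=0$, and $\sigma$ the first $n\ge\rho N$ at which (2) holds, capped at $N$. This gives $\varepsilon\beta\le Ce^{-sB}+o(\beta)$. As $s$ can be arbitrarily close to 1, $B\le(1+o(1))h$. We may therefore choose $w$ in (A1) with $B\le h+w$.

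Apply (A6) again with $\vartheta=\theta_+$, $x=0$, $r=d$ and $\sigma=S^+$. It gives $\hat\theta_{S^+}>\theta_1$ with probability tending to one. Since $\Lambda_n(\theta_+)\equiv0$, we have $\Lambda_{S^+}(\theta_1)\ge B$ on $\{S^+<N\}$. Together these imply (2) at stage $S^+$, which proves (b).

*Part (ii).* Only the bound on (A4) needs a new proof. For type $k$, let $\nu_k>0$ be its limiting frequency and $n_k$ its count by stage $n$. Let $I_k$ be its Kullback–Leibler information for $\theta$ against $\lambda$, and let $W_{k,n}$ be the centered sum of its observations. Then
$$\Lambda_n(\lambda)=\sum_k\{n_kI_k+(\tau_k(\theta)-\tau_k(\lambda))W_{k,n}\}.$$
Strict convexity of $\psi$ gives $|\tau_k(\theta)-\tau_k(\lambda)|\le C(1+I_k)$. Kolmogorov's inequality for martingales gives $\max_{n\le N}|W_{k,n}|=O_P(\sqrt N)$. Thus, uniformly for $\rho N\le n\le N$,
$$\Lambda_n(\lambda)=(1+o_P(1))\,n\sum_k\nu_kI_k+o_P(h).$$
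Since $(\sigma+m)/\sigma\ge1+\eta$, the first two conditions in (A4) force $\Lambda_{\sigma+m}(\lambda)\ge(1+\eta-o_P(1))h$. So (A4) has vanishing probability. $\square$
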